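# A Short Primal Proof of the Oracle Bounds for Inexact Primal-Dual Sliding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact primal-dual sliding (I-PDS) is a projection-free method of Nguyen, Li and Zhao for stochastic decentralized optimization. Their main theorem bounds its gradient samples, communication rounds and linear optimization (LO) calls, for convex and for strongly convex objectives. We give a short, self-contained proof of this theorem, for the same algorithm and parameters. The dual iterates can be summed in closed form, which exhibits I-PDS as an accelerated gradient method with a growing quadratic penalty. One inequality for the penalized objective then controls both the primal gap and the consensus gap. The proof uses no convex conjugate, gap function or dual distance, and a single subproblem tolerance serves both settings.

## 1 Introduction

When training data are spread over a network, an algorithm pays for sampling the data, exchanging messages and enforcing constraints. We consider $m\ge2$ workers on a connected graph with Laplacian $\mathcal L$, who solve

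$$
\min_{x\in X}\ f(x):=\sum_{i=1}^m f_i(x^{(i)})\quad\text{s.t.}\quad Ax=0. \tag{1}
$$

Here $X=X_1\times\dots\times X_m$ with convex sets $X_i\subset\mathbb R^d$, and $A=\mathcal L\otimes I_d$. A product with $A$ or $A^\top$ costs one communication round. An LO call minimizes a linear function over $X$. A random point $\bar x\in X$ is an *$\varepsilon$-solution* if $\mathbb E[f(\bar x)-f^*]\le\varepsilon$ and $\mathbb E\|A\bar x\|\le\varepsilon$, where $f^*$ is the optimal value.

Nguyen, Li and Zhao [1] showed that I-PDS finds an $\varepsilon$-solution with $O(1/\varepsilon^2)$ LO calls and a number of samples independent of the graph topology. This paper proves their theorem by a direct argument.

### 1.1 Related works

The only earlier proof we know is spread over three papers. Lan, Ouyang and Zhou [2] introduced primal-dual sliding with exact subproblems, along with the parameters used below. They dualize both the constraint and the smooth part of the objective, and estimate a gap function in three blocks of variables. The analysis in [1] adds the subproblem errors to that estimate and then invokes Lemmas 5.3–5.5 of [2]. It takes the cost of each subproblem from the conditional gradient sliding (CGS) paper of Lan and Zhou [3]. Li, Qu and Xu [4] had earlier combined conditional gradient subproblems with a decentralized primal-dual method.

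The closest precedent for our argument is due to Malitsky [5]. He summed the dual updates of the Chambolle–Pock method [6] under linear constraints and analyzed the result as a primal penalty method. We apply his idea across the inner loops of a sliding method, whose weights and lengths change. Accelerated methods designed around increasing penalties appear in [7, 8].

The other ingredients are also known. Our outer-loop estimate adapts the usual analysis of accelerated gradient methods, as presented by Tseng [9]. Their relation to primal-dual updates with a conjugate function is described in [10]. We split the noise as in [11] and telescope the primal proximal terms as in [2]. The bound on the stopping time of the Frank–Wolfe method [12] is known from [3, 13], and we include a short proof.

### 1.2 Our Contributions

First, we remove both dual variables from the analysis. Each loop of I-PDS satisfies an exact identity, (7) or (8) below, that absorbs its extrapolation step. Consequently, no cross terms have to be carried from one iteration or loop to the next.

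Second, we show that the constant tolerance $\varepsilon/2$ also suffices in the strongly convex setting. The LO count is then controlled by the same sum of weights that determines the accuracy. This replaces the nonuniform allocation of LO calls in [1] and its chain of Cauchy–Schwarz estimates.

| | Proof in [1], using [2, 3] | This proof |
|---|---|---|
| Quantity estimated | gap function in $(x,y,z)$ | penalized objective in $x$ |
| Conjugate and dual distances | used | not used |
| LO count | separate for $\mu=0$ and $\mu>0$ | one computation |
| Imported results | Lemmas 5.3–5.5 of [2], CGS bound of [3] | none |

*Table 1: Comparison of the proofs.*

### 1.3 Organization of the paper

Section 2 recalls the algorithm. Section 3 states the theorem and the steps of its proof, and Section 4 discusses the argument. Appendix A contains the complete proofs.

## 2 Algorithms

Write $f_i=\tilde f_i+\mu\nu_i$ with $\mu\ge0$, and let $\tilde f$ and $\nu$ be the corresponding sums over workers. Norms are Euclidean, and $\|A\|$ is the operator norm. The Bregman distance of $\nu$ is
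$$V(x,y)=\nu(y)-\nu(x)-\langle\nabla\nu(x),y-x\rangle .$$

**Algorithm 1 (I-PDS).** Choose $x_0\in X$. Set $x_{-1}=\hat x_0=\underline x_0=x_1^{-1}=x_0$ and $z_0=0$. For $k=1,\dots,N$:

1. Compute the query point
$$
\underline x_k=\frac{x_{k-1}+\lambda_k(\hat x_{k-1}-x_{k-2})+\tau_k\underline x_{k-1}}{1+\tau_k}. \tag{2}
$$
Form an estimate $v_k$ of $\nabla\tilde f(\underline x_k)$ from $c_k$ samples per worker.

2. Set $x_k^0=x_{k-1}$ and $z_k^0=z_{k-1}$. If $k\ge2$, set $x_k^{-1}=x_{k-1}^{T_{k-1}-1}$. For $t=1,\dots,T_k$, compute
$$
z_k^t=z_k^{t-1}+\frac1{q_k^t}A\big(x_k^{t-1}+\alpha_k^t(x_k^{t-1}-x_k^{t-2})\big), \tag{3}
$$
and let $x_k^t$ be the output of Algorithm 2 for
$$
\phi_k^t(x)=\mu\nu(x)+\langle v_k+A^\top z_k^t,x\rangle+\eta_k^tV(x_k^{t-1},x)+p_kV(x_{k-1},x).
$$

3. Set $x_k=x_k^{T_k}$, $z_k=z_k^{T_k}$ and $\hat x_k=\frac1{T_k}\sum_{t=1}^{T_k}x_k^t$.

Output $\bar x=\frac1B\sum_{k=1}^N\beta_k\hat x_k$, where $B=\sum_{k=1}^N\beta_k$.

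**Algorithm 2 (CGS procedure for $\phi$, with tolerance $\delta$).** Start at any $u\in X$ and repeat:

1. Use one LO call to find $u'\in\arg\min_{x\in X}\langle\nabla\phi(u),x\rangle$.
2. If the Wolfe gap $S(u)=\langle\nabla\phi(u),u-u'\rangle$ is at most $\delta$, return $u$.
3. Replace $u$ by a minimizer of $\phi$ on the segment $[u,u']$.

For the quadratic subproblems of [1], the last step is the closed-form step given there.

The listing in [1] has misprints, which we resolve as its proof requires. It uses one symbol for $\underline x_k$ and $\hat x_k$, and has $T_{k-1}$ for $T_{k-1}-1$ in step 2. In both places we follow [2], whose lemmas that proof applies. The listing also writes $\frac{p_k}2\|x_{k-1}-x\|^2$ for the last term of $\phi_k^t$. We use $p_kV(x_{k-1},x)$, as do the text and the appendix of [1].

## 3 Main results

We write $L>0$ for the constant called $\tilde L$ in [1].

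**Assumption 1 (smoothness and convexity).** Each $\tilde f_i$ is convex and $L$-smooth on $\mathbb R^d$. The function $\nu$ is differentiable, and $\frac12\|x-y\|^2\le V(x,y)\le\|x-y\|^2$.

This covers the choice $V(x,y)=\|x-y\|^2$ made in [1], as well as the usual normalization with a factor $\frac12$.

**Assumption 2 (stochastic oracle).** Conditionally on the past, $v_k^{(i)}$ has mean $\nabla\tilde f_i(\underline x_k^{(i)})$ and variance at most $\sigma^2/c_k$.

**Assumption 3 (feasible set and multiplier).** The set $X$ is compact, with diameter $D$. Problem (1) has a solution $x^*$ and a multiplier $z^*$, meaning that $f(x)+\langle z^*,Ax\rangle\ge f^*$ for all $x\in X$.

Assumption 3 is implicit in [1], whose bounds contain both $D$ and $\|z^*\|$.

**Theorem 1** (the main theorem of [1]). *Suppose Assumptions 1–3 hold. If $\mu=0$, let $\Delta=\infty$. Otherwise let $\tau=2\sqrt{L/\mu}$, $\Delta=\lceil2\tau+1\rceil$ and $\lambda=\tau/(1+\tau)$. Fix any $R,\gamma>0$ and put $c=\gamma\sigma^2$. For $k\le\Delta$, set*
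$$
\tau_k=\tfrac{k-1}2,\quad \lambda_k=\tfrac{k-1}k,\quad \beta_k=k,\quad p_k=\tfrac{4L}k,\quad T_k=\Big\lceil\tfrac{kR\|A\|}L\Big\rceil,\quad c_k=\Big\lceil\tfrac{\min\{N,\Delta\}\beta_kc}{p_kL}\Big\rceil .
$$
*For $k>\Delta$, set*
$$
\tau_k=\tau,\quad \lambda_k=\lambda,\quad \beta_k=\Delta\lambda^{\Delta-k},\quad p_k=\tfrac{2L}{1+\tau},\quad T_k=\Big\lceil\tfrac{2(1+\tau)R\|A\|}{L\lambda^{(k-\Delta)/2}}\Big\rceil,\quad c_k=\Big\lceil\tfrac{(1+\tau)^2\Delta c}{L^2\lambda^{(k+N-2\Delta)/2}}\Big\rceil .
$$
*If $\sigma=0$, take $c_k=1$ instead. For all $k$ and $t$, set*
$$
\eta_k^t=(p_k+\mu)(t-1)+p_kT_k,\qquad q_k^t=\frac{LT_k}{4\beta_kR^2},\qquad
\alpha_k^t=\begin{cases}\frac{\beta_{k-1}T_k}{\beta_kT_{k-1}}&k\ge2,\ t=1,\\ 1&\text{otherwise.}\end{cases}
$$
*Fix any constant*
$$K\ge 8V(x_0,x^*)+\frac{2m}\gamma+\frac{(1+\|z^*\|)^2}{8R^2}.$$
*Given $0<\varepsilon\le LK$, let $\delta=\varepsilon/2$ and let $N$ be the least integer for which $B\ge2LK/\varepsilon$. Then $\bar x$ is an $\varepsilon$-solution, with the following costs.*

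- *If $\mu=0$: $O(\sqrt{L/\varepsilon}+\sigma^2/\varepsilon^2)$ samples per worker, $O(\|A\|/\varepsilon)$ communication rounds and $O(1/\varepsilon^2)$ LO calls.*
- *If $\mu>0$: $O(\sqrt{L/\mu}\,\log(L/\varepsilon)+\sigma^2/\varepsilon)$ samples per worker, $O(\|A\|/\sqrt\varepsilon)$ communication rounds and $O(1/\varepsilon^2)$ LO calls.*

As in [1], these rates refer to $\varepsilon\to0$ and suppress the other problem constants. Explicit bounds are given in (10), (11) and (13). The constants in the sampling bounds depend only on $K$, $\gamma$ and an upper bound for $\mu/L$. If $R\ge1+\|z^*\|$, we may take $K=8V(x_0,x^*)+2m/\gamma+1$, so the sampling bounds do not depend on the graph topology.

*Proof outline.* Put $\omega=4R^2/L$. Let $\ell_k(x)=\tilde f(\underline x_k)+\langle\nabla\tilde f(\underline x_k),x-\underline x_k\rangle$, and define
$$
P_k=\frac1{T_k}\sum_{t=1}^{T_k}\Big[\langle z_k^t,Ax_k^t\rangle+\eta_k^tV(x_k^{t-1},x_k^t)\Big],\qquad
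F_k=\ell_k(\hat x_k)+\frac{p_k}4\|\hat x_k-x_{k-1}\|^2 .
$$

**Step 1.** The inner loops accumulate a quadratic penalty, and the outer loop accumulates the smooth objective. Neither fact depends on how the points $x_k^t$ are chosen.

**Lemma 2.** *With the parameters of Theorem 1,*
$$
\frac{\omega B^2}2\|A\bar x\|^2\le\sum_{k=1}^N\beta_kP_k, \tag{4}
$$
$$
B\tilde f(\bar x)\le\sum_{k=1}^N\beta_kF_k. \tag{5}
$$

**Step 2.** The stopping rule of Algorithm 2, tested at $x^*$, bounds $P_k+F_k+\mu\nu(\hat x_k)$ from above. Summing over $k$ gives the main inequality.

**Proposition 3.** *For every $N\ge1$ and $\delta>0$,*
$$
\mathbb E\Big[f(\bar x)-f^*+\frac{\omega B}2\|A\bar x\|^2\Big]\le\frac1B\Big(8LV(x_0,x^*)+m\sigma^2\sum_{k=1}^N\frac{\beta_k}{p_kc_k}\Big)+\delta. \tag{6}
$$

**Step 3.** Both gaps follow from (6). We then express each cost in terms of $B=O(L/\varepsilon)$, using the next bound for the LO calls.

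**Lemma 4.** *If $\phi$ is convex and $\Lambda$-smooth, Algorithm 2 stops after at most $10+8\Lambda D^2/\delta$ LO calls.*

**Remark.** The stopping test can be made local. Both $\phi_k^t$ and its Wolfe gap are sums over workers, so each worker may run Algorithm 2 on its own block with tolerance $\delta/m$. Proposition 3 is unchanged, and the bound of Lemma 4, now counted per worker, grows by at most a factor $m$.

## 4 Discussion

The proof explains the choice of $T_k$. Inequality (4) needs $p_kT_k^2\ge\omega\|A\|^2\beta_k$. Up to a constant factor, $T_k$ is the least integer with this property. The LO calls in outer iteration $k$ number $O(T_k+p_kT_k^2/\varepsilon)$, so the leading term of their total is $O(B/\varepsilon)$. Strong convexity lets $B$ reach order $1/\varepsilon$ in fewer outer iterations, but it does not change that target. This is why the LO bound is the same in both settings.

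Proposition 3 does not use $z^*$. As in [5], part of the result therefore survives without a multiplier. For $B$ of order $1/\varepsilon$, the expected primal gap is still at most $O(\varepsilon)$, and $\mathbb E\|A\bar x\|^2=O(\varepsilon)$ because $f$ is bounded below on $X$.

## A Proof of key results

### A.1 Parameter relations

Put $\beta_0=0$, so that $\beta_k\lambda_k=\beta_{k-1}$ for all $k\ge1$. Define
$$
a_k=\beta_{k+1}\tau_{k+1}=\begin{cases}k(k+1)/2&0\le k<\Delta,\\(1+\tau)\beta_k&k\ge\Delta,\end{cases}
\qquad b_k=a_{k-1}+\beta_k-a_k .
$$
Then $B=a_N+\sum_{k=1}^Nb_k$.

**Lemma 5.** *For every $k\ge1$:*

- (a) $b_k\ge0$;
- (b) $2L\beta_k\le p_ka_k$;
- (c) $2\beta_{k+1}p_{k+1}\le\beta_k(2p_k+\mu)$;
- (d) $\omega\|A\|^2\beta_k\le p_kT_k^2\le(8L+4\omega\|A\|^2)\beta_k$.

*Proof.* For $k<\Delta$, parts (a)–(c) follow from $b_k=0$, $p_ka_k=2L(k+1)$ and $\beta_kp_k=\beta_{k+1}p_{k+1}=4L$.

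For $k\ge\Delta$, we use $2\tau+1\le\Delta\le2\tau+2$. We have $b_\Delta=\Delta(\Delta-1-2\tau)/2\ge0$ and $b_k=0$ for $k>\Delta$, which gives (a). Also $p_k\ge2L/(1+\tau)$, which gives (b). Since $\mu=4L/\tau^2$, part (c) follows from
$$
2p_k+\mu\ge\frac{4L}{1+\tau}+\frac{4L}{\tau^2}\ge\frac{4L}\tau=\frac{2\beta_{k+1}p_{k+1}}{\beta_k}.
$$

For (d), let $r$ be the value of $T_k$ before rounding. Then $p_kr^2=\theta\omega\|A\|^2\beta_k$, where $\theta=1$ for $k\le\Delta$ and $\theta=2(1+\tau)/\Delta\in[1,2]$ for $k>\Delta$. Now use $r^2\le T_k^2\le2+2r^2$ and $p_k\le4L\le4L\beta_k$. ∎

### A.2 Proof of Lemma 2

*Inner loops.* Number all inner iterations $(k,t)$ consecutively by $j=1,\dots,J$. Write $u_j=x_k^t$, $\zeta_j=z_k^t$ and $w_j=\beta_k/T_k$, with $u_0=u_{-1}=x_0$, $\zeta_0=0$ and $w_0=0$. Let $s_j=\sum_{i=1}^jw_iu_i$, so that $s_0=0$ and $s_J=B\bar x$.

We have $1/q_k^t=\omega w_j$, and $\alpha_k^t=w_{j-1}/w_j$ for $j\ge2$. The extrapolation term vanishes for $j=1$. Hence (3) reads
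$$\zeta_j-\zeta_{j-1}=\omega A\big(w_{j-1}u_{j-1}+w_ju_{j-1}-w_{j-1}u_{j-2}\big).$$
Summing, and noting that the last two terms telescope, we obtain
$$
\zeta_j=\omega A(s_{j-1}+w_ju_{j-1}). \tag{7}
$$
Expand the square using $s_j=s_{j-1}+w_ju_j$, and substitute (7):
$$
\begin{aligned}
\frac\omega2\|As_j\|^2-\frac\omega2\|As_{j-1}\|^2
&=w_j\langle\zeta_j,Au_j\rangle+\frac{\omega w_j^2}2\Big(\|A(u_j-u_{j-1})\|^2-\|Au_{j-1}\|^2\Big)\\
&\le w_j\Big[\langle\zeta_j,Au_j\rangle+\eta_k^tV(u_{j-1},u_j)\Big].
\end{aligned}
$$
The inequality holds because $\omega w_j\|A\|^2\le p_kT_k\le\eta_k^t$, by Lemma 5(d). Summing over $j$ gives (4).

*Outer loop.* Let $y_0=x_0$ and $y_k=\underline x_k+\frac{\beta_k}{a_k}(\hat x_k-x_{k-1})$ for $k\ge1$. Multiplying (2) by $\beta_k(1+\tau_k)=a_k+b_k$ gives
$$(a_k+b_k)\underline x_k=\beta_kx_{k-1}+a_{k-1}y_{k-1}.$$
Adding $\beta_k(\hat x_k-x_{k-1})$ to both sides, we obtain
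$$
a_ky_k+b_k\underline x_k=a_{k-1}y_{k-1}+\beta_k\hat x_k. \tag{8}
$$
The weights on the two sides have the same sum, so the affine function $\ell_k$ preserves this identity. Using smoothness, then (8), $\ell_k\le\tilde f$ and Lemma 5(b),
$$
\begin{aligned}
a_k\tilde f(y_k)+b_k\tilde f(\underline x_k)
&\le a_k\ell_k(y_k)+b_k\ell_k(\underline x_k)+\frac{L\beta_k^2}{2a_k}\|\hat x_k-x_{k-1}\|^2\\
&\le a_{k-1}\tilde f(y_{k-1})+\beta_kF_k .
\end{aligned}
$$
Sum this inequality and (8) over $k$. Since $a_0=0$,
$$
a_N\tilde f(y_N)+\sum_{k=1}^Nb_k\tilde f(\underline x_k)\le\sum_{k=1}^N\beta_kF_k,
\qquad a_Ny_N+\sum_{k=1}^Nb_k\underline x_k=B\bar x .
$$
The weights $a_N,b_1,\dots,b_N$ are nonnegative and add up to $B$. Jensen's inequality gives (5). ∎

### A.3 Linear oracle error bounds

**Proof of Proposition 3.** Since $\eta_k^{t+1}=\eta_k^t+p_k+\mu$, the function $\phi_k^t-\eta_k^{t+1}\nu$ is affine. The stopping rule therefore gives
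$$
\phi_k^t(x_k^t)-\phi_k^t(x^*)+\eta_k^{t+1}V(x_k^t,x^*)=\langle\nabla\phi_k^t(x_k^t),x_k^t-x^*\rangle\le\delta .
$$
Write out $\phi_k^t$, use $Ax^*=0$, and average over $t$. The terms $\eta_k^tV(x_k^{t-1},x^*)-\eta_k^{t+1}V(x_k^t,x^*)$ telescope, with $\eta_k^1=p_kT_k$ and $\eta_k^{T_k+1}=(2p_k+\mu)T_k$. Jensen's inequality for $\nu$ and $V(x_{k-1},\cdot)$, together with the lower bound on $V$, yields
$$
\begin{aligned}
&\langle v_k,\hat x_k-x^*\rangle+\frac{p_k}2\|\hat x_k-x_{k-1}\|^2+\mu\nu(\hat x_k)-\mu\nu(x^*)+P_k\\
&\qquad\le2p_kV(x_{k-1},x^*)-(2p_k+\mu)V(x_k,x^*)+\delta .
\end{aligned} \tag{9}
$$

Let $e_k=v_k-\nabla\tilde f(\underline x_k)$. Then
$$
\langle v_k,\hat x_k-x^*\rangle=\ell_k(\hat x_k)-\ell_k(x^*)+\langle e_k,\hat x_k-x_{k-1}\rangle+\langle e_k,x_{k-1}-x^*\rangle .
$$
The last term has mean zero, because $x_{k-1}$ is determined before $v_k$ is sampled. The term before it is at least $-\frac{p_k}4\|\hat x_k-x_{k-1}\|^2-\|e_k\|^2/p_k$. Also $\ell_k(x^*)\le\tilde f(x^*)$ and $\mathbb E\|e_k\|^2\le m\sigma^2/c_k$. Thus (9) implies
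$$
\mathbb E\big[F_k+\mu\nu(\hat x_k)+P_k\big]-f^*\le\mathbb E\big[2p_kV(x_{k-1},x^*)-(2p_k+\mu)V(x_k,x^*)\big]+\frac{m\sigma^2}{p_kc_k}+\delta .
$$

Multiply by $\beta_k$ and sum over $k$. By Lemma 5(c), the $V$ terms add up to at most $2\beta_1p_1V(x_0,x^*)=8LV(x_0,x^*)$. By Lemma 2 and the convexity of $\nu$, the left sides add up to at least $B$ times the left side of (6). ∎

**Proof of Lemma 4.** Let $u_0,u_1,\dots$ be the iterates of Algorithm 2. Put $C=\Lambda D^2+\delta$ and $h_j=\phi(u_j)-\min_X\phi+\delta$, so that $h_j\ge\delta$.

Suppose the stopping test fails at $u_0,\dots,u_n$. For $j\le n$ we have $S(u_j)>\delta$, and $S(u_j)\ge h_j-\delta$ by convexity. Hence $S(u_j)\ge h_j/2$. Smoothness and the line search give
$$
h_{j+1}\le h_j-\alpha S(u_j)+\alpha^2C/2\qquad\text{for all }\alpha\in[0,1].
$$
Taking $\alpha=1$ shows that $h_{j+1}\le\delta+C/2\le2C$. For $1\le j\le n$ we may therefore take $\alpha=h_j/(2C)$. This gives $h_{j+1}\le h_j-h_j^2/(8C)$, and so $1/h_{j+1}\ge1/h_j+1/(8C)$.

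It follows that $1/\delta\ge1/h_{n+1}\ge n/(8C)$. Including the final successful test, there are at most $2+8C/\delta=10+8\Lambda D^2/\delta$ calls. ∎

### A.4 Main results

**Proof of Theorem 1.** Let $\kappa=3+\mu/L$. Since $2LK/\varepsilon>\beta_1$, we have $N\ge2$, and the definition of $\lambda_N$ gives $1+1/\lambda_N\le\kappa$. Using $\beta_N=\beta_{N-1}/\lambda_N$ and the minimality of $N$,
$$
\frac{2LK}\varepsilon\le B\le\kappa(B-\beta_N)\le\frac{2\kappa LK}\varepsilon. \tag{10}
$$

Put $M=\min\{N,\Delta\}$ and $G=\beta_N/M$. Thus $G=1$ if $N\le\Delta$, and $G=\lambda^{\Delta-N}$ otherwise. In both cases $M^2G\le2a_N\le2B$. With $g_k=\lambda^{(N-k)/2}$, the parameters before rounding are as follows.

| | $k\le M$ | $M<k\le N$ |
|---|---|---|
| $T_k$ | $kR\Vert A\Vert/L$ | $2(1+\tau)\sqrt G\,g_kR\Vert A\Vert/L$ |
| $c_k$ | $Mk^2c/(4L^2)$ | $(1+\tau)^2MG\,g_kc/L^2$ |
| $\beta_k/p_k$ | $k^2/(4L)$ | $(1+\tau)MG\,g_k^2/(2L)$ |

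If the second range is nonempty, then $1+\tau\le M$ and $\sum g_k\le(1-\sqrt\lambda)^{-1}\le2(1+\tau)$. Summing the first two rows gives
$$
\begin{aligned}
\sum_{k=1}^NT_k&\le N+\frac{5R\|A\|M^2\sqrt G}L\le N+\frac{8R\|A\|M\sqrt B}L,\\
\sum_{k=1}^Nc_k&\le N+\frac{9cM^4G}{4L^2}\le N+\frac{5\gamma\sigma^2M^2B}{L^2}.
\end{aligned} \tag{11}
$$
If $\sigma>0$, the ratio of the third row to the second sums to at most $L/c$ over each range. Therefore, for every $\sigma\ge0$,
$$
m\sigma^2\sum_{k=1}^N\frac{\beta_k}{p_kc_k}\le\frac{2mL}\gamma. \tag{12}
$$

*Accuracy.* Let $Z=1+\|z^*\|$. By (12), the definition of $K$ and (10), the right side of (6) is at most $\varepsilon-Z^2/(2\omega B)$. This bounds the primal gap by $\varepsilon$. Assumption 3 and Young's inequality give
$$
\|A\bar x\|\le f(\bar x)-f^*+Z\|A\bar x\|\le f(\bar x)-f^*+\frac{\omega B}2\|A\bar x\|^2+\frac{Z^2}{2\omega B}.
$$
Taking expectations, we obtain $\mathbb E\|A\bar x\|\le\varepsilon$.

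*Samples and communication.* The algorithm uses $\sum c_k$ samples per worker and $2\sum T_k$ rounds.

- If $\mu=0$, then $N=M\le\sqrt{2B}$. By (10) and (11), it uses $O(\sqrt{L/\varepsilon}+\sigma^2/\varepsilon^2)$ samples and $2N+O(\|A\|/\varepsilon)$ rounds.
- If $\mu>0$, then $M\le\Delta=O(\sqrt{L/\mu})$. Since $G\le2B$ and $\log(1/\lambda)\ge1-\lambda\ge1/\Delta$, we have $N\le\Delta(1+\log(2B))$. By (10) and (11), it uses $O(\sqrt{L/\mu}\,\log(L/\varepsilon)+\sigma^2/(\mu\varepsilon))$ samples and $2N+O(\|A\|/\sqrt{\mu\varepsilon})$ rounds.

In both communication bounds, the term $2N$ is of lower order as $\varepsilon\to0$.

*LO calls.* We have $2p_k+\mu\le\kappa p_k$. This is immediate for $\mu=0$, and otherwise follows from $\mu/p_k\le\mu(1+\tau)/(2L)\le1+\mu/L$. The upper bound on $V$ then shows that $\phi_k^t$ is smooth with constant $2\eta_k^{t+1}\le2\kappa p_kT_k$. By Lemma 4 and Lemma 5(d), the total number of LO calls is at most
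$$
\sum_{k=1}^N\Big(10T_k+\frac{32\kappa D^2p_kT_k^2}\varepsilon\Big)
\le10\sum_{k=1}^NT_k+\frac{128\kappa D^2(2L+\omega\|A\|^2)B}\varepsilon. \tag{13}
$$
By (10) and the communication bounds, this is $O(1/\varepsilon^2)$ in both settings. ∎
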